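\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Os}{O^{*}}
\newcommand{\qqed}{\hfill$\square$}
\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}

\begin{document}
\title{Robust Fitting in Computer Vision:\\Square Thresholds Are Easier than Round Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Square Thresholds Are Easier than Round Ones}
\institute{}
\maketitle

\begin{abstract}
A model with $d$ parameters can be fitted to $N$ measurements with maximum consensus by enumerating about $N^d$ candidates. Chin, Cai and Neumann proved that the linear problem is hard, and left open the case-by-case analysis of the geometric models used in vision. We show that the shape of the inlier threshold decides whether enumeration can be beaten. Under the $\ell_\infty$ or $\ell_1$ transfer error, an optimal homography can be found in expected time $O(N^{7+\delta})$ for every $\delta>0$, instead of $O(N^8)$. More generally, the exponent drops below $d$ whenever two of the parameters never occur in the same inequality of the inlier test, however they are coupled through the others. This covers rigid registration, camera pose and camera resectioning. These algorithms are exact and their bounds hold for every input. Under the Euclidean error, in contrast, the exponent $d$ is optimal for all these models, and for rotations, essential matrices and fundamental matrices, unless satisfiability with clauses of unbounded width can be decided exponentially faster than by exhaustive search.
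\end{abstract}

\section{Introduction}

Feature matching produces many wrong correspondences, so geometric estimation in vision usually asks for the model that agrees with as many of them as possible~\cite{fischler81}. Fix a family of maps $f_\theta$ with $d$ degrees of freedom, such as homographies or camera projections, and fix a norm.

\begin{problem}[MAXCON]
Given correspondences $\{(p_i,q_i)\}_{i=1}^N$ and a threshold $\epsilon>0$, find $\theta$ that maximises the consensus
\begin{align}
\Psi(\theta)=\bigl|\{\,i : \|f_\theta(p_i)-q_i\|\le\epsilon\,\}\bigr| .
\end{align}
For essential and fundamental matrices, the residual is the Euclidean distance from $q_i$ to the epipolar line of $p_i$.
\end{problem}

We call the threshold \emph{round} for the Euclidean norm and \emph{square} for the $\ell_\infty$ norm. In an image the $\ell_1$ threshold is square too, after the substitution $(u,v)\mapsto(u+v,u-v)$. Square thresholds are popular in deterministic solvers because they give linear constraints~\cite{le17}. For a homography with rows $h_1,h_2,h_3$, a homogeneous point $p_i$ with $h_3^Tp_i>0$, and $q_i=(u_i,v_i)$, the test reads
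\begin{align}\label{equ:homography}
|h_1^Tp_i-u_i\,h_3^Tp_i|\le\epsilon\,h_3^Tp_i,\qquad
|h_2^Tp_i-v_i\,h_3^Tp_i|\le\epsilon\,h_3^Tp_i .
\end{align}

With either threshold, an optimum is determined by at most $d$ tight constraints, so about $N^d$ candidates suffice~\cite{enqvist15}. Chin, Cai and Neumann~\cite{chin18} showed for linear regression that $d$ cannot be removed from the exponent unless FPT${}={}$W[1]. They pointed to $N^d$ as the likely barrier, and expected non-linear models to be no easier. But each model used in vision has a fixed $d$, about which NP-hardness and W[1]-hardness say nothing. Does an optimal homography really cost $N^8$?

\subsection{Results and their implications}\label{sec:results}

We write $\Os(T)$ for a bound $O(TN^\delta)$ that can be achieved for every fixed $\delta>0$.

\begin{mdframed}
If the inlier test is a conjunction of polynomial inequalities, and two of the parameters never occur in the same inequality, then MAXCON can be solved in time $O(N^{d-\gamma})$ for some $\gamma>0$ (Section~\ref{sec:split}).
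\end{mdframed}
\begin{itemize}[topsep=2pt]
\item[$\implies$] With a square threshold, enumeration is not optimal for registration, pose estimation or resectioning. The two parameters are components of the translation. All other parameters may occur in every inequality.
\end{itemize}
\begin{mdframed}
With a square threshold, an optimal homography can be found in time $\Os(N^7)$ (Section~\ref{sec:homography}).
\end{mdframed}
\begin{itemize}[topsep=2pt]
\item[$\implies$] Only about a $1/N$ fraction of the $N^8$ candidates has to be paid for.
\end{itemize}
\begin{mdframed}
With a round threshold, every model in Table~\ref{tab:exponents} requires time $N^{d-o(1)}$, under Hypothesis~\ref{hyp:cnf} below (Section~\ref{sec:hard}).
\end{mdframed}
\begin{itemize}[topsep=2pt]
\item[$\implies$] Since $\Os(N^d)$ is achievable, the exponent is exactly $d$. Changing only the norm changes the complexity of the problem.
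\end{itemize}

\begin{table}[t]\centering
\caption{Exponent of $N$ for exact consensus maximisation. Lower bounds assume Hypothesis~\ref{hyp:cnf}. Upper bounds are unconditional.}\label{tab:exponents}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}\hline
Model & $d$ & Round & Square\\\hline
Planar rigid motion & 3 & 3 & $<3$\\
Planar similarity & 4 & 4 & $\le 11/3$\\
Homography & 8 & 8 & between 5 and 7\\
3D rigid motion & 6 & 6 & $<6$\\
Calibrated camera pose & 6 & 6 & $<6$\\
Camera matrix & 11 & 11 & $<11$\\
3D rotation & 3 & 3 & \\
Essential matrix & 5 & 5 & \\
Fundamental matrix & 7 & 7 & \\\hline
\end{tabular}
\end{table}

\subsection{What was known before?}

Enqvist et al.~\cite{enqvist15} give $O(N^{d+1})$ algorithms for a broad class of models. For linear constraints such as~\eqref{equ:homography}, constructing the hyperplane arrangement takes $O(N^d)$ time~\cite{edelsbrunner86}. Tree search~\cite{chin15} is faster when outliers are few. Branch-and-bound~\cite{campbell17,zhang23} is often fast in practice, and in~\cite{zhang23} one parameter is handled by interval stabbing. We know of no earlier worst-case exponent below $d$ for exact homography, pose or 3D rigid estimation.

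Savings from axis-parallel structure go back to Klee's measure problem~\cite{overmars91}. The closest precedent we know is the algorithm of K\"unnemann and Nusser~\cite{kunnemann22} for placing an orthogonal polygon under scaling and translation. It has exponent $2.5$ for three parameters, and works by sweeping the single shared parameter. The difficulty here is that several parameters are shared, so there is no order in which to sweep. Our tools are polynomial partitioning~\cite{guth15,agarwal21} and multi-level range searching~\cite{agarwal13,matousek15}. Section~\ref{sec:tools} only puts these in the form we need.

The $N^d$ lower bound quoted in~\cite{chin18} concerns linear models and rests on the conjectured hardness of affine degeneracy testing~\cite{erickson06}; see also~\cite{munteanu26}. The usual evidence for its planar case was the 3SUM hypothesis, which has been refuted~\cite{alman26}. We reduce from satisfiability instead. Encoding assignments by residues is an old idea~\cite{stockmeyer73}, and the Chinese remainder theorem has been used for fine-grained geometric reductions by Chen~\cite{chen20}.

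\subsection{What is assumed?}

The algorithms are Las Vegas, and times are expectations over their own random choices. As in~\cite{agarwal21}, we use a real RAM on which algebraic operations of constant size take constant time. No general position is assumed. Parameters range over a given bounded box, and a positivity condition such as $h_3^Tp_i>0$ is read as $h_3^Tp_i\ge\iota$ for a given $\iota>0$. For rational data, a large enough box and a small enough $\iota$ lose nothing, and can be read off from the bit length~\cite{basu06}.

The lower bounds use the following hypothesis, and hold in whichever machine model it is assumed for.

\begin{hypothesis}\label{hyp:cnf}
For no $\delta>0$ can a bounded-error algorithm decide in time $O(2^{(1-\delta)n})$ the satisfiability of all CNF formulas with $n$ variables and at most $2^{n/\log^3 n}$ clauses of arbitrary width.
\end{hypothesis}

Arbitrary width matters. Recently reported algorithms refute the fixed-width Strong Exponential Time Hypothesis, but are not known to refute its unbounded-width version~\cite{kundu26}. Hypothesis~\ref{hyp:cnf} is formally somewhat stronger than that version, as it caps the number of clauses and allows randomisation.

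\section{Cutting and searching}\label{sec:tools}

A semialgebraic set has \emph{complexity} at most $b$ if it is described by at most $b$ polynomials of degree at most $b$. A set \emph{crosses} $X$ if it contains some but not all points of $X$. Dimensions are constants throughout. We use three known facts.
\begin{enumerate}[label=(\Alph*)]
\item Given $a$ sets in $\R^e$ of bounded complexity and dimension at most $g$, and a constant $E$, one can find in time $O(a)$ a non-zero polynomial $P$ of degree at most $E$ such that each component of $\{P\neq0\}$ meets at most $C_0a/E^{e-g}$ of the sets~\cite{guth15,agarwal21}.
\item For any $P$ of degree at most $E$, a set of bounded complexity and dimension $g$ meets at most $C_0E^g$ components of $\{P\neq0\}$~\cite{barone12}.
\item A cylindrical decomposition for $s$ polynomials of bounded degree can be computed in time $s^{O(1)}$, and its cells have bounded complexity~\cite{basu06}. In particular, the zero set of a non-zero polynomial of bounded degree splits into $O(1)$ \emph{patches}, on each of which deleting some coordinate is injective.
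\end{enumerate}
The constant $C_0\ge1$ does not depend on $E$.

\begin{lemma}\label{lem:cut}
Fix $e$, $b$ and $\delta\in(0,1)$. There is a $C$ such that the following holds for each constant $\rho\ge1$. Given $a$ sets of complexity at most $b$ and a multiset of points in $\R^e$, one can partition $\R^e$ in linear time into cells of bounded complexity so that:
\begin{enumerate}[label=(\roman*)]
\item each cell is crossed by at most $a/\rho$ of the given sets;
\item any set of complexity at most $b$ and dimension $g$ meets at most $C\rho^{g+\delta}$ cells;
\item the cells crossed by any one set of complexity at most $b$ hold at most a fraction $C\rho^{\delta-1}$ of the points.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $e$. If $e=0$ or $\rho\le1$, take one cell. Otherwise apply~(A) to the boundaries of the sets and to the points, and multiply the two polynomials. After enlarging $C_0$, the product $P$ has degree at most $E$ and both guarantees. A set can cross a component of $\{P\ne0\}$ only if its boundary meets that component. In each component, recurse on the crossing sets and the enclosed points with parameter $C_0\rho/E$. On each patch of $\{P=0\}$, project to $\R^{e-1}$ and use the induction hypothesis with parameter $\rho$ and a larger complexity bound.

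By~(B), the number $G$ in~(ii) and the fraction $F$ in~(iii) satisfy
\begin{align*}
G(\rho)&\le C_0E^g\,G(C_0\rho/E)+C'\rho^{g+\delta},\\
F(\rho)&\le (C_0^2/E)\,F(C_0\rho/E)+C'\rho^{\delta-1},
\end{align*}
where $C'$ depends on $E$ but not on $\rho$. If $E^\delta\ge2C_0^{e+2}$, both bounds follow. \qqed
\end{proof}

Applying Lemma~\ref{lem:cut} recursively to depth $\lceil\log_\rho r\rceil$ gives a \emph{cutting tree with parameter $r$}. The \emph{region} of a node is the intersection of the cells on its path from the root. Its \emph{list} consists of the given sets that cross all these cells. A set \emph{reaches} the node if it meets all these cells. Taking $\rho$ large and renaming $\delta$, we obtain three properties. Leaf lists have size at most $a/r$. A set of dimension $g$ reaches $O(r^{g+\delta})$ nodes. The leaf regions crossed by one set hold a fraction $O(r^{\delta-1})$ of the points.

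\begin{lemma}\label{lem:search}
Fix $e,k\ge1$, $b$ and $\delta>0$, and let all sets have complexity at most $b$. Each of the following takes $O(a^{e+\delta})$ preprocessing time and polylogarithmic query time.
\begin{enumerate}[label=(\roman*)]
\item Given $a$ sets in $\R^e$, partition $\R^e$ into \emph{pieces} of bounded complexity that none of them crosses, and locate query points. Any set of dimension $g$ meets $O(a^{g+\delta})$ pieces.
\item Given $a$ weighted products $X_1\times\dots\times X_k$ of sets in $\R^e$, count the products that contain a query point of $(\R^e)^k$, or return a heaviest one.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(i), build a cutting tree with $r>a$ and refine each leaf region by~(C). For~(ii), build this tree on the first factors. At each node, take the products whose first factor is listed at the parent and contains the node's cell, and build a structure for their remaining factors. A product whose first factor contains the query is met exactly once on the search path. Each level costs $O(a^{e+\delta})$, and logarithmic factors are absorbed by renaming $\delta$. \qqed
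\end{proof}

Evaluating the consensus at one point of each piece solves MAXCON in time $\Os(N^d)$ for every semialgebraic model. This is the bound to beat.

\section{Beating enumeration}\label{sec:split}

Write $\theta=(z,x,y)$ with $z\in\R^c$ and $x,y\in\R^m$, where $m\ge1$. Put $e=c+m$ and $d=c+2m$. We call $(z,x)$ the \emph{red part} of $\theta$ and $(z,y)$ its \emph{blue part}, and write $\pi$ for projection to $z$.

\begin{problem}[SPLIT-MAXCON]
Given compact sets $A_i,B_i\subset\R^e$ of bounded complexity, $i=1,\dots,N$, find $\theta$ that maximises
\begin{align}
\Psi(\theta)=\bigl|\{\,i:(z,x)\in A_i\text{ and }(z,y)\in B_i\,\}\bigr|.
\end{align}
\end{problem}

By Lemma~\ref{lem:search}(ii), after $\Os(N^e)$ preprocessing we can \emph{evaluate} $\Psi$ anywhere in time $\Os(1)$. Both of our algorithms return the best point that they evaluate. We may assume that the optimum is positive.

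The plan is to cut the red space into regions crossed by only $n$ sets each, where $n$ is a small power of $N$. Each red region must be combined with many blue regions. It therefore pays to spend $n^{O(1)}$ time on tabulating its best response to every possible blue query. One look-up then replaces many candidates.

\subsubsection{Generating the candidates}

We identify a tuple of at most $d$ input sets with the vector of bounded length that describes them.

\begin{lemma}\label{lem:candidates}
To each tuple $J$ of blue sets we can assign a set $W_J\subset\R^e$ of bounded complexity and dimension at most $e-|J|$, and there are $O(1)$ semialgebraic partial functions $p(I,J)$ of a red and a blue tuple with $|I|+|J|\le d$, such that some maximiser has the form $\theta^*=p(I,J)$. Its blue part lies in $W_J$, and its red and blue parts lie on the boundaries of all sets in $I$ and $J$ respectively.
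\end{lemma}
\begin{proof}
The maximisers form a compact set. Let $\theta^*$ be the lexicographically smallest one. Start with $W=\R^e$. While the blue part of $\theta^*$ lies on the boundary of some $B_i\cap W$ relative to $W$, append $B_i$ to $J$ and replace $W$ by that relative boundary. Each step lowers $\dim W$. Call the result $W_J$.

Now lift $W_J$ to $\R^d$ and continue in the same way with the lifted red sets, recording them in $I$. This gives a set $W_{I,J}\ni\theta^*$, with $|I|+|J|\le d$. On a neighbourhood of $\theta^*$ in $W_{I,J}$, membership in every input set is constant. Hence $\theta^*$ is a local lexicographic minimum of $W_{I,J}$. Such minima form a set of bounded complexity that contains no arc, so there are $O(1)$ of them. The functions $p$ return the first, second, etc., of these minima. \qqed
\end{proof}

\subsubsection{Localising the search}

Let $r=N/n$. Build a red tree by applying~(A) recursively, with a large constant $E$, to the boundaries of the $A_i$. The children of a node $v$ are the components of $\{P_v\neq0\}$. A child lists those sets of its parent whose boundaries meet its component. The region $\Delta_v$ is the intersection of the components on the path to $v$. At depth $h$, lists have size at most $N_h=N(C_0/E)^h$, and we stop when $N_h\le n$. Build a blue tree likewise, with polynomials $Q_w$ and regions $\Gamma_w$. Each tree has $\Os(r^e)$ leaves.

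The two roots form a \emph{pair}. If $(v,w)$ is a pair, then a child of $v$ and a child of $w$ form a pair when the projections of their components intersect. Different pairs of children give different components of $\{P_vQ_w\ne0\}\subset\R^d$, so there are $O(E^d)$ of them. Thus there are $\Os((N/N_h)^d)$ pairs at depth $h$.

For each non-leaf pair $(v,w)$ we search $\{P_vQ_w=0\}$ directly. On each patch, apply Lemma~\ref{lem:search}(i) in $\R^{d-1}$ to the listed sets and the $O(\log N)$ components on the two paths, and evaluate one point per piece. If $\theta^*$ lies on the patch and has its parts in $\Delta_v$ and $\Gamma_w$, then $\Psi$ is constant on its piece. These searches cost
\begin{align}\label{equ:zerosets}
\sum_h \Os\bigl((N/N_h)^d\,N_h^{d-1}\bigr)=\Os(N^d/n).
\end{align}
It remains to treat the case that $\theta^*$ has its parts in $\Delta_v$ and $\Gamma_w$ for a pair of leaves. By Lemma~\ref{lem:candidates}, its tuples $I$ and $J$ are then listed at $v$ and $w$. We run the rest of the algorithm once for each function $p$.

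\subsubsection{Tabulating the responses}

One point needs care. The complexity of $\Gamma_w$ grows as the slack $\delta$ in $\Os$ shrinks. If $\Gamma_w$ were part of a query, the exponent of the table size would depend on $\delta$, and the loss $N^\delta$ could exceed the saving. We therefore keep the regions out of the queries and enforce them separately.

For each blue leaf $w$, apply Lemma~\ref{lem:search}(i) to its list, in all of $\R^e$, with the \emph{fixed} slack $1/4$. For each listed tuple $J$, record the $O(n^{e-|J|+1/4})$ pieces $\Omega$ that meet $W_J$. There is a constant $\kappa$, independent of $\delta$, such that both a tuple $I$ and a pair $(J,\Omega)$ can be written as points of $\R^\kappa$.

For each red leaf $v$, regard its listed tuples $I$ as points of $\R^\kappa$ and build a cutting tree on them with parameter $t=n^{1/(4\kappa)}$. This divides them into $\Os(n^{1/4})$ \emph{groups}, each enclosed in a region. For each group, prepare for the following query:
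\begin{quote}
Given $(J,\Omega)$, consider the $I$ in the group for which the blue part of $p(I,J)$ lies in $\Omega$. Return one for which $p(I,J)$ has the most inliers among the measurements listed at $v$.
\end{quote}
The answer depends only on the position of $(J,\Omega)$ relative to $O(n^{d+1})$ sets in $\R^\kappa$: one for each $I$, and one for each $I$ and listed measurement. So we apply Lemma~\ref{lem:search}(i) and store an answer for each piece. All this takes $\Os(n^K)$ time per leaf, for a constant $K\ge1$ independent of $\delta$.

\subsubsection{Completing the algorithm}

For each pair of leaves $(v,w)$ and each tuple $J$ listed at $w$, let
\begin{align}
V=\{\,I\in\R^\kappa : p(I,J)\text{ is defined and has its parts in }\Delta_v\text{ and }\Gamma_w\,\}.
\end{align}
Compare $V$ with the region of each group of $v$, which takes $\Os(1)$ time by~(C). If $V$ crosses the region, evaluate $p(I,J)$ for all $I$ in the group. If $V$ contains the region, make the query $(J,\Omega)$ for each piece $\Omega$ that meets $W_J$, and evaluate the candidate returned.

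\begin{theorem}\label{thm:split}
For all $c\ge0$, $m\ge1$ and every complexity bound, there is $\gamma>0$ such that SPLIT-MAXCON can be solved in time $O(N^{d-\gamma})$.
\end{theorem}
\begin{proof}
Let $\theta^*=p(I,J)$ belong to the leaves $(v,w)$. Since $I\in V$, the set $V$ crosses or contains the region of the group of $I$. In the first case $\theta^*$ is evaluated. In the second, let $\Omega$ contain the blue part of $\theta^*$, and let $\theta'$ be the answer to $(J,\Omega)$. Both points have their red parts in $\Delta_v$ and their blue parts in $\Gamma_w\cap\Omega$. No blue set crosses $\Gamma_w\cap\Omega$, so they have the same inliers among the measurements not listed at $v$. Among those listed at $v$, the point $\theta'$ has at least as many. Hence $\theta'$ is optimal.

The set $V$ is an intersection of $O(\log N)$ sets of bounded complexity. The groups that it crosses therefore hold $\Os(n^{|I|}/t)$ tuples; the dependence of that complexity on $\delta$ affects only constants. A pair of leaves costs
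\begin{align*}
\Os\Bigl(n^{|J|}\bigl(n^{1/4}\,n^{e-|J|+1/4}+n^{|I|}/t\bigr)\Bigr)=\Os(n^{e+1/2}+n^d/t)=\Os(n^d/t),
\end{align*}
as $e\le d-1$. Together with~\eqref{equ:zerosets} and the tables, the total is $\Os(N^d/t+r^en^K)$. For $n=N^{1/(2K)}$ this is $\Os(N^{d-1/(8K\kappa)})$. Since $K$ and $\kappa$ do not depend on $\delta$, we can take $\gamma=1/(9K\kappa)$. \qqed
\end{proof}

The first six models in Table~\ref{tab:exponents} have the form $p\mapsto Mp+\mathbf{t}$, possibly followed by perspective division. Take $x=t_1$ and $y=t_2$, and cover the other parameters by finitely many compact semialgebraic charts. With a square threshold, no inequality involves both $x$ and $y$, so Theorem~\ref{thm:split} applies.

\section{Homographies in time $\Os(N^7)$}\label{sec:homography}

Scale a homography so that $\|h_3\|_\infty=1$. On each of the six faces of this cube,~\eqref{equ:homography} is an instance of SPLIT-MAXCON with $x=h_1$, $y=h_2$ and $z\in\R^2$. In this section, $c=2$ and each $A_i$ and $B_i$ is a polytope given by $O(1)$ linear inequalities. We call the bounding hyperplanes red and blue, and confine $z$ to a large triangle that contains all projections.

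Let $\theta^*=(z^*,x^*,y^*)$ be a vertex of the polytope defined by a maximum consensus set. Intersect all red hyperplanes through $(z^*,x^*)$, and all blue hyperplanes through $(z^*,y^*)$. Since $\theta^*$ is a vertex, $\pi$ is injective on both flats, and their images meet only in $z^*$. So one flat is a point, or both are lines. We run the algorithm twice with the colours exchanged, and may thus assume that
\begin{align}\label{equ:cases}
\text{the blue flat is a point, or both flats are lines.}
\end{align}

\subsubsection{Distributing the blue flats}

Let $n=N^{1/3}$ and $r=N/n$. Build a cutting tree with parameter $r$ on the open sides of the red hyperplanes. It has $\Os(r^{m+2})$ leaves $v$, with regions $\Delta_v$. A measurement is \emph{listed} at $v$ if a side of one of its red hyperplanes is listed, so $O(n)$ measurements are listed.

Let $H_v$ consist of the red hyperplanes of the listed measurements, together with a maximal independent family of the red hyperplanes that contain $\Delta_v$. Finding the latter by direct tests costs $\Os(Nr^{m+2})$ in total. Every unlisted hyperplane has constant sign on $\Delta_v$. Hence, if $(z^*,x^*)\in\Delta_v$, the red flat is an intersection of members of $H_v$. Let $H'_v$ consist of the blue hyperplanes of the listed measurements.

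A \emph{blue vertex} is the intersection of $m+2$ independent blue hyperplanes. A \emph{blue line} is the intersection of $m+1$ independent blue hyperplanes, provided it projects to a line. Here all $N$ measurements are used, and flats are counted once per tuple. Send each such flat $X$ to the nodes reached by $\pi(X)\times\R^m$. If leaf $v$ receives $V_v$ vertices and $L_v$ lines, then
\begin{align}\label{equ:traffic}
\sum_v (V_v+nL_v)=\Os\bigl(N^{m+2}r^m+nN^{m+1}r^{m+1}\bigr)=\Os(N^{m+2}r^m).
\end{align}
The time for distributing the flats obeys the same bound.

\subsubsection{Cutting the shared plane}

Fix a leaf $v$. An \emph{event} is the projection of the intersection of $m+1$ or $m+2$ independent hyperplanes, all from $H_v$ or all from $H'_v$. With multiplicity, there are $O(n^{m+1})$ event lines and $O(n^{m+2})$ event points.

\begin{lemma}\label{lem:tiles}
In time $\Os(n^{m+2}+nL_v)$ we can cover the $z$-domain by $O(n^2)$ \emph{tiles}, which are points, open segments and open triangles, such that:
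\begin{enumerate}[label=(\roman*)]
\item each tile is crossed by $O(n^m)$ event lines, and each triangle contains $O(n^m)$ event points;
\item the projections of the received lines are cut into $O(nL_v)$ parts in total, each inside one tile.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a$ weighted lines, one can compute in time $O(an)$ a subdivision into $O(n^2)$ triangles, each with interior crossed by at most a fraction $1/n$ of the weight, together with the crossings~\cite{chazelle93,matousek91}. Apply this with half the weight on the event lines and half on the projections of the received lines. Split each triangle by segments from one corner until each interior contains at most $n^m$ event points. There are still $O(n^2)$ triangles. Their interiors, edges and corners are the tiles. A line that crosses an edge also crosses the interior, so~(i) holds.

The received lines have $O(nL_v)$ crossings with interiors. This gives~(ii), except for lines that contain more than $n$ edges. There are only $O(n)$ distinct lines of that kind. Cut each afresh into $O(n)$ points and open segments satisfying~(i), and add these as tiles. \qqed
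\end{proof}

A \emph{sheet} is an intersection of $m$ members of $H_v$ that is the graph of an affine function of $z$. The \emph{pattern} of a red point is the set of listed $i$ for which it lies in $A_i$. The pattern of a blue point is defined likewise with $B_i$.

\begin{lemma}\label{lem:patterns}
Over a tile $T$, blue points have $O(n^m)$ different patterns, and $H_v$ divides the sheets into $O(n^m)$ faces in total.
\end{lemma}
\begin{proof}
Let $U$ be relatively open and convex, and let $f(H,U)$ count the sign vectors of a family $H$ of hyperplanes on $U$. If $h\in H$ has constant sign on $U$, deleting it changes nothing. Otherwise $f(H,U)\le f(H-h,U)+2f(H-h,U\cap h)$. By induction, $f(H,U)\le\sum_S2^{|S|}$, where $S\subseteq H$ ranges over the families that are independent on the affine hull of $U$ and have a common point in $U$.

Take $U=T\times\R^m$ and $H=H'_v$. There are $O(n^m)$ families of size at most $m$. A larger family gives an event line that crosses $T$ or, only when $T$ is a triangle, an event point in $T$. Lemma~\ref{lem:tiles}(i) gives the first claim. For the second, let $U$ be the part of a sheet over $T$, and let $H=H_v$. The empty family contributes once for each of the $O(n^m)$ sheets. Any other family, joined to the $m$ hyperplanes of the sheet, gives an event as before, and each event arises $O(1)$ times. \qqed
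\end{proof}

\subsubsection{Answering the queries}

For a tile $T$, triangulate the faces of Lemma~\ref{lem:patterns}, intersect them with $\Delta_v$, and split the results by~(C). This gives $\Os(n^m)$ connected \emph{red objects} of bounded complexity, each with a constant pattern $\sigma$. Objects from faces of dimension at most one are points or straight segments. Constructing the planar arrangement on each sheet, we obtain all objects and their patterns in time $\Os(n^{m+2})$.

Given also a blue pattern $\tau$, assign weight $|\sigma\cap\tau|$ to each object. We need two queries in the $z$-plane:
\begin{itemize}
\item for a point, find a heaviest object whose projection contains it;
\item for a closed segment, find a heaviest point or segment object whose projected closure meets it.
\end{itemize}
The first is Lemma~\ref{lem:search}(ii) with $e=2$ and $k=1$. For the second, describe the query by its two endpoints and by the slope and intercept of its line, exchanging the axes for vertical lines. Two closed segments meet if and only if an endpoint of one lies on the other, or the line of each strictly separates the endpoints of the other. A fixed point lies on the query if and only if it lies on its line and lexicographically between its endpoints. So the queries that meet a given object are described by a union of $O(1)$ products of three planar sets, and Lemma~\ref{lem:search}(ii) applies with $e=2$ and $k=3$. Both structures take $\Os(n^{2m})$ time to build. We build them when the pair $(T,\tau)$ is first needed.

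The \emph{blue objects} at $v$ are the received vertices, together with points and open segments obtained as follows. Restrict each received line to its part over $\pi(\Delta_v)$, which consists of $\Os(1)$ intervals by~(C). Cut these as in Lemma~\ref{lem:tiles}(ii), and at the received vertices whose tuples extend that of the line. Every blue vertex over $\pi(\Delta_v)$ is received, so none of the $N$ sets $B_i$ crosses a blue object. There are $\Os(V_v+nL_v)$ blue objects.

For each blue object, find its tile $T$ and its pattern $\tau$. Patterns are identified in time $\Os(1)$ by Lemma~\ref{lem:search}(i), once pieces with equal patterns have been given equal labels, at a cost of $\Os(n^{m+3})$ per leaf. Query the structure for $(T,\tau)$ with the projected closure of the object. If a red object is returned, lift a common point $z$ to the closures of the two objects, and evaluate the resulting $(z,x,y)$.

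\begin{theorem}\label{thm:homography}
For $c=2$ and polytopes given by $O(1)$ inequalities, SPLIT-MAXCON can be solved in time $\Os(N^{d-m/3})$. With a square threshold, MAXCON thus takes time $\Os(N^7)$ for homographies and $\Os(N^{11/3})$ for planar similarities.
\end{theorem}
\begin{proof}
Let $(z^*,x^*)\in\Delta_v$. By~\eqref{equ:cases}, $(z^*,y^*)$ lies in a blue object at $v$; let $T$ be its tile. As $\pi$ is injective on the red flat, $(z^*,x^*)$ lies on a sheet, and hence in a red object over $T$. If the blue flat is a point, we take the blue object to be that vertex. Otherwise the red flat is a line, so the red object is a point or a segment. In both cases the red object is eligible for the query, and the object returned is at least as heavy.

The returned object lies in $\Delta_v$, so it lies in the same unlisted sets $A_i$ as $(z^*,x^*)$. The blue object lies in the same sets $B_i$ as $(z^*,y^*)$. All these sets are closed, so passing to closures loses no inliers. The evaluated point is therefore optimal.

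By Lemma~\ref{lem:patterns}, a leaf builds $O(n^{m+2})$ structures. They cost $\Os(n^{3m+2})$, which covers the objects and labels too. With~\eqref{equ:traffic}, the total time is
\begin{align*}
\Os\bigl(r^{m+2}n^{3m+2}+N^{m+2}r^m\bigr)=\Os\bigl(N^{m+2}(n^{2m}+r^m)\bigr)=\Os\bigl(N^{d-m/3}\bigr).
\end{align*}
Homographies have $m=3$. Similarities have $m=1$, with the scaled rotation as~$z$. \qqed
\end{proof}

\section{Hardness of round thresholds}\label{sec:hard}

A square has two edge directions, while a circle has a continuous family of tangents. Near a fixed model, each tangent acts as a halfspace in parameter space. We show that a polynomial family of such halfspaces can test clauses. Notation in this section is independent of the previous two.

\begin{definition}\label{def:flexible}
A model is \emph{$g$-flexible} if it has a chart $\xi\in\R^d$ near $0$, a constant $C$, and an integer polynomial map $a$ whose values $a(t)\in\mathbb{Z}^d$ at positive integer vectors $t$ span a space of dimension $g$, with the following properties.
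\begin{enumerate}[label=(\roman*)]
\item Let $\|t\|_\infty\le T$, $\Lambda=(2T)^C$, $\sigma=\pm1$ and $|\beta|\le\mu\le1/\Lambda$. There is a measurement which, for $\|\xi\|\le\mu$, is an inlier if $\sigma a(t)^T\xi\ge\beta+\Lambda\mu^2$, and an outlier if $\sigma a(t)^T\xi\le\beta-\Lambda\mu^2$.
\item For small $\mu>0$ there are $O(1)$ \emph{anchor} measurements. All are inliers if $\|\xi\|\le\mu/C$. Any model for which all are inliers lies in the chart and has $\|\xi\|\le\mu$.
\end{enumerate}
The measurements must be fixed rational functions of $t,\sigma,\beta,\mu$.
\end{definition}

\begin{lemma}\label{lem:flexible}
With a round threshold $\epsilon=1/4$, each model in Table~\ref{tab:exponents} is $d$-flexible. With a square threshold, homographies are $5$-flexible.
\end{lemma}
\begin{proof}
\emph{Transfer models.} The first seven models consist of matrices $P$, up to scale, that map homogeneous points to $\R^D$, where $D\in\{2,3\}$. Let $P_0$ be the identity, or $[\,I\mid0\,]$ for cameras. Scale entry $(D+1,D+1)$ to $1$. Near $P_0$, each model is a smooth manifold with a rational tangent space. So it has a chart $P=P_0+L\xi+O(\|\xi\|^2)$, where $L$ is an injective integer linear map whose range does not contain $P_0$.

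Use points $p=(u,1,w)$, where $u\in\R^D$ and $w$ is present only for cameras. Put $K_p(P)=P_{1:D}\,p-(P_{D+1}p)\,u$. The displacement of the image is
\begin{align}\label{equ:displacement}
\phi=f_P(p)-u=K_p(P)/(P_{D+1}p)=K_p(L\xi)+O\bigl(T^{O(1)}\|\xi\|^2\bigr).
\end{align}
As a polynomial in $(u,w)$, $K_p(P)$ has degree at most two. If it vanishes identically, its quadratic terms force $P_{D+1}p$ to be constant, so $P$ is a multiple of $P_0$. The same follows if it vanishes on the grid with coordinates in $\{1,2,3\}$.

For~(i), let $t=(u,w,s)$ with $s\in\mathbb{Z}^{D-1}$. The vector $\nu=(1-\|s\|^2,2s)$ has length $1+\|s\|^2$. Put $\hat\nu=\nu/\|\nu\|$ and $\beta'=\beta/\|\nu\|$, and match $p$ to $u+\sigma(\epsilon+\beta')\hat\nu$. The residual is
\begin{align*}
\|\phi-\sigma(\epsilon+\beta')\hat\nu\|=\epsilon+\beta'-\sigma\hat\nu^T\phi+O(\|\phi\|^2).
\end{align*}
Thus~(i) holds with $a(t)^T\xi=\nu^TK_p(L\xi)$. The vectors $\nu$ span $\R^D$. So if $a(t)^T\xi=0$ for all $t$, then $L\xi$ is a multiple of $P_0$, and $\xi=0$. Hence $g=d$.

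For~(ii), let $\mu'$ be a small constant multiple of $\mu$. Match each grid point $p$ to the $2D$ targets $u\pm(\epsilon-\mu')\mathbf e_j$. All are inliers if $\|\phi\|\le\mu'$, and if all are inliers then $\|\phi\|_\infty\le\mu'$. In the latter case $K_p(P)=O(\mu'\|P\|)$ on the grid. This is a fixed linear map of $P$ whose kernel is spanned by $P_0$. So $P=P_0+O(\mu')$ after scaling, as required.

For the square threshold, use the same anchors and only $\nu=\mathbf e_1$. For homographies, the first coordinate of $K_p(L\xi)$ ranges over the span of $1,u_1,u_2,u_1^2,u_1u_2$, so $g=5$.

\emph{Epipolar models.} Define $F_0$ by $F_0(u,v,1)^T=(0,1,-v)^T$, and scale entry $(2,3)$ to $1$. The essential matrices and the rank-two matrices are both smooth at $F_0$, with rational tangent spaces, so there is a chart as above. For $t=(u,v,w)$ put $K_t(F)=(w,v,1)F(u,v,1)^T$. Comparing coefficients shows that it vanishes identically, or on the grid $\{1,2,3\}^3$, only for multiples of $F_0$.

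For $|h|\le1$, the signed distance from $(w,v+h)$ to the epipolar line of $(u,v)$ is $h+K_t(L\xi)+O(T^{O(1)}\|\xi\|^2)$. Taking $h=-\sigma(\epsilon+\beta)$ gives~(i) with $a(t)^T\xi=K_t(L\xi)$ and $g=d$.

For~(ii), take $t$ on the grid and $h=\pm(\epsilon-\mu')$. Let the epipolar line have unit normal $(l_1,l_2)$, and let $s_w$ be the signed distance of $(w,v)$ from it. Both anchors are inliers if and only if $|s_w|+|l_2|(\epsilon-\mu')\le\epsilon$. This holds when $|s_w|\le\mu'$, and it implies $|s_w|\le\mu'+|l_1|/4$. Since $s_2-s_1=l_1$, we then get $|l_1|\le4\mu'$ and $|s_w|\le2\mu'$. So $K_t(F)=O(\mu'\|F\|)$ on the grid, and we conclude as before. \qqed
\end{proof}

\subsubsection{Encoding the formula}

Fix a $g$-flexible model, and a formula with $n$ variables and $M\le2^{n/\log^3n}$ clauses. We first reduce the width to $\omega=\lceil n/\log^2n\rceil$ by Schuler's branching~\cite{schuler05}. Given a wider clause, either keep only its first $\omega$ literals, or set these to false. A branch has at most $M$ steps of the first kind and $\log^2n$ of the second. So we obtain $2^{o(n)}$ formulas of width at most $\omega$, one of which is satisfiable if and only if the original is. Consider one of them.

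Choose $t_1,\dots,t_g$ such that the $a(t_j)$ are independent. There are an integer $\lambda\ge1$ and an integer polynomial map $c$ with
\begin{align}\label{equ:basis}
\lambda\,a(t)=\sum_{j=1}^g c_j(t)\,a(t_j),\qquad c(t_j)=\lambda\,\mathbf e_j .
\end{align}

Divide the variables into blocks of $\ell=\lceil2\log_2n\rceil$. For large $n$, we can give each block its own prime in $(2^\ell,2^{\ell+1}]$, and these primes exceed $\lambda$. Distribute the blocks evenly among $g$ coordinates. Let $U$ be the largest product of the primes of one coordinate, so $U=2^{n/g+o(n)}$. A vector $k\in\{0,\dots,U-1\}^g$ encodes an assignment: the block with prime $p$ in coordinate $j$ receives the lowest $\ell$ bits of $k_j\bmod p$. By the Chinese remainder theorem, every assignment occurs.

A clause touches at most $\omega$ blocks. Choose a positive integer vector $t$ with $t\equiv t_j\pmod p$ for each of these blocks, where $p$ is its prime and $j$ its coordinate. The entries of $t$ need not exceed $T=2^{(\ell+1)\omega}=2^{o(n)}$. Since $c$ is an integer polynomial map,~\eqref{equ:basis} gives
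\begin{align}
c(t)^Tk\equiv\lambda k_j\pmod p
\end{align}
for each of these blocks. Hence the single integer $c(t)^Tk$ determines whether the clause is satisfied.

Let $G=2^{o(n)}$ bound $\|c(t)\|_1$ for these vectors and for $t_1,\dots,t_g$. For each clause, form a \emph{test} $(t,S)$, where $S$ consists of the integers in $[-GU,GU]$ whose residues satisfy the clause. Also form the $g$ tests $(t_j,\{0,\lambda,\dots,\lambda(U-1)\})$.

\subsubsection{Generating the measurements}

Put $\eta=U^{-3}$, $\tau=1/(8G)$ and $\mu=C_1\eta GU$, with $C_1$ a large constant. For large $n$ we have $\mu\le1/\Lambda$ and $\Lambda\mu^2\le\eta\tau/\lambda$. Define $y_j=a(t_j)^T\xi/\eta$, so that $c(t)^Ty=\lambda\,a(t)^T\xi/\eta$.

For each test $(t,S)$, each $b\in S$ and each $\sigma=\pm1$, create the measurement of Definition~\ref{def:flexible}(i) with $\beta=\eta(\sigma b-\tau)/\lambda$. For $\|\xi\|\le\mu$, it is an inlier if $\sigma(c(t)^Ty-b)\ge0$, and an outlier if $\sigma(c(t)^Ty-b)\le-2\tau$. So at least one of the two measurements for $b$ is an inlier. Both are inliers if $c(t)^Ty=b$, and only if $|c(t)^Ty-b|<2\tau$. A test therefore contributes $|S|$ or $|S|+1$ inliers.

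Finally add the anchors, each repeated more often than the number of test measurements. Let $\psi$ be the number of anchor copies plus $\sum(|S|+1)$ over all tests. There are $N=2^{n/g+o(n)}$ measurements, with rational coordinates of $O(\log N)$ bits, and they can be written down in time $2^{n/g+o(n)}$.

\begin{lemma}\label{lem:reduction}
Consensus $\psi$ is achievable if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
If $k$ encodes a satisfying assignment, choose $\xi$ with $y=k$ and $\|\xi\|=O(\eta U)$. For large $C_1$ all anchors are inliers, and every test contributes $|S|+1$.

Conversely, a model with consensus at least $\psi$ cannot miss an anchor. So $\|\xi\|\le\mu$, and every test contributes $|S|+1$. The last $g$ tests give $k\in\{0,\dots,U-1\}^g$ with $\|y-k\|_\infty<2\tau$. For each clause there is then $b\in S$ with $|c(t)^Tk-b|<2\tau+2\tau G\le1/2$. Both numbers are integers, so $c(t)^Tk\in S$, and the clause is satisfied. \qqed
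\end{proof}

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp:cnf} and let $\delta>0$. For no model in Table~\ref{tab:exponents} can MAXCON with a round threshold be solved in time $O(N^{d-\delta})$. For homographies with a square threshold, it cannot be solved in time $O(N^{5-\delta})$.
\end{theorem}
\begin{proof}
We may assume $\delta<1$. By Lemma~\ref{lem:reduction}, an $O(N^{g-\delta})$ algorithm for a $g$-flexible model decides all $2^{o(n)}$ narrow formulas in total time $2^{(1-\delta/g)n+o(n)}$. Repetition to reduce its error probability costs only a factor polynomial in $n$. Lemma~\ref{lem:flexible} supplies the values of $g$. \qqed
\end{proof}

\section{Conclusions and future work}

The number of parameters does not by itself determine the cost of globally optimal fitting. For the standard registration, homography and camera models, enumeration can be beaten with a square threshold, while under Hypothesis~\ref{hyp:cnf} it is optimal with a round one.

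Three limitations remain. The exponent for homographies with a square threshold is only located between $5$ and $7$. The saving in Theorem~\ref{thm:split} is small, and polynomial partitioning makes the constants of both algorithms impractical. Finally, the hard instances have residuals polynomially close to $\epsilon$, so Theorem~\ref{thm:hard} does not apply to algorithms that may relax the threshold.

\end{document}
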